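# Choosing the summaries: minimax rates for inference from large data sets by survey sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ independent observations is reduced to a summary with $\nu$ values, after which $n$ observations are read in full. We let the statistician read adaptively and choose the summary maps: one per observation, possibly at random, before any data are seen. The target is the variable importance measure of a continuous exposure, under positivity and with nuisance functions of known smoothness $s$ on $[0,1]^d$. We determine the minimax risk up to constants for all $(n,N,\nu)$. The lower bound holds for every $s>0$. It is attained in the nonparametric model if $s\ge d/4$, and for every $s>0$ in a submodel where the law of the context and the probability of the reference exposure are known.

## 1 Introduction

Suppose that a data set holds $N$ independent observations $O_1,\dots,O_N$ and that only $n$ of them can be read. Following Bertail, Chambaz and Joly (2016), Chambaz, Joly and Mary (2018) select them by survey sampling, guided by summaries $V_1,\dots,V_N$ that are all available. When the summary takes $\nu$ values, they optimize a stratified determinantal design and obtain a targeted estimator whose asymptotic variance is of order $1/n$. Armstrong (2022), Chiba and Morikawa (2026) and Ma and Candès (2026) give efficiency bounds and optimal allocations in related settings. In this line of work the summary is given.

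We ask how far the results can be improved if the summary is optimized too, at the same size. Our parameter is the example of Chambaz, Joly and Mary (2018), with nuisance functions of smoothness $s$ in dimension $d$. With a single fixed summary map and bounded $\nu$, no sampling design beats the order $1/n$. If the map may vary with the observation, and $\nu$ is bounded, the minimax mean squared error has the following order.

| Smoothness | Minimax risk |
|---|---|
| $s>d/2$ | $N^{-1}$ |
| $s=d/2$ | $N^{-1}\big(1+\log^2\frac{N}{n+1}\big)$ |
| $d/4\le s<d/2$ | $\min\big\{N^{-4s/(2s+d)},\ n^{-1}(n/N)^{2s/d}\big\}$ |
| $s<d/4$ | $\min\big\{N^{-4s/(2s+d)},\ (nN)^{-4s/(4s+d)}\big\}$ |

In the last row, the upper bound is proved in the submodel $\mathcal M_0$ of Section 2.2. For $s>d/2$, one bit per observation yields the full-data rate without any reading. For $d/4\le s\le d/2$, that rate requires reading a fixed fraction of the data. Proposition 2 also gives the exact dependence on $\nu$.

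The two extremes have a rich history. The case $n=N$ is classical functional estimation (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2009). The case $n=0$ is inference under communication constraints. There, the closest works concern testing (Acharya, Canonne and Tyagi, 2020; Szabó, Vuursteen and van Zanten, 2023) and the estimation of distributions and means (Barnes, Han and Özgür, 2020; Lau and Scarlett, 2026). Butucea, Rohde and Steinberger (2023) find related smoothness thresholds for a quadratic functional under local privacy. The product $nN$ appears in the memory-limited collision test of Diakonikolas et al. (2019).

These results do not cover a reader who inspects all the summaries and then returns to the most promising observations. Bounding what such a reader can learn is the main new step.

Section 2 describes the procedures and the model. Section 3 states the minimax rates. Section 4 presents one tool for the lower bounds and one for the upper bounds. Section 5 contains the proofs.

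## 2 Template for inference from summaries and a survey sample

Section 2.1 defines the procedures in competition. Section 2.2 introduces the parameter and the model.

### 2.1 Summarizing, reading and estimating

Fix integers $N\ge1$, $0\le n\le N$ and $\nu\ge2$. An *$(n,N,\nu)$-procedure* has access to a random seed independent of the data, and runs in three steps.

1. The seed determines measurable maps $v_1,\dots,v_N$ with values in $\{1,\dots,\nu\}$. All the summaries $V_i=v_i(O_i)$ are revealed.
2. At most $n$ observations are read, one at a time. Each index may depend on the seed, the summaries and the observations already read.
3. An estimator $\hat\psi$ is computed from the *transcript*, which consists of the seed, the summaries and the observations read.

Sampford's and determinantal designs based on the summaries are instances of step 2. So are designs tuned on a pilot sample, provided that the pilot counts toward $n$.

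### 2.2 Parameter and model

**The parameter.** Let $O=(W,A,Y)\in[0,1]^d\times[0,1]\times[0,1]$ have law $P$. Write $p$ for the density of the context $W$, and set
$$g(W)=P(A=0\mid W),\qquad \mu(W)=E_P[A\mid W],\qquad Q(0,W)=E_P[Y\mid A=0,W].$$
The variable importance measure of Chambaz, Neuvial and van der Laan (2012) is
$$\Psi(P)=\frac{E_P[AY]-T(P)}{E_P[A^2]},\qquad T(P)=E_P[\mu(W)Q(0,W)].\tag{1}$$

**Smoothness.** Fix $s>0$ and set
$$\sigma=2s/d.$$
We use a boundary-corrected Daubechies basis of $L^2([0,1]^d)$ of regularity greater than $s$, started at a large enough resolution $\ell_0$ (Cohen, Daubechies and Vial, 1993; Giné and Nickl, 2016, Section 4.3). The wavelets have integral zero.

Sort the wavelets of resolution $\ell$ by type and by position modulo $2^{\ell_0}$. This splits them into a fixed number of *packets* of $k=2^{d(\ell-\ell_0)}$ functions. Each initial scaling function forms a packet of size one. The set of packet sizes is $\mathcal K=\{1,2^d,4^d,\dots\}$. Define
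$$\|u\|_s=\sup_\phi\ k(\phi)^{(1+\sigma)/2}\,|\langle u,\phi\rangle|,$$
where $\phi$ ranges over the basis and $k(\phi)$ is the size of its packet. This norm is equivalent to the Hölder–Zygmund norm, hence to the Hölder norm if $s$ is not an integer. We need two standard facts; for the second, see Runst and Sickel (1996).

**W1.** The functions of a packet of size $k$ are bounded by $C\sqrt k$ and have disjoint supports of volume at most $1/k$. The supports stay disjoint when each is enlarged by the supports of the scaling functions of resolutions $\ell$ and $\ell+1$ that meet it. The number of these scaling functions is bounded.

**W2.** It holds that $\|u\|_\infty\le C\|u\|_s$ and $\|uu'\|_s\le C\|u\|_s\|u'\|_s$. If $\inf u>0$, then $\|1/u\|_s$ is bounded in terms of $\|u\|_s$ and $\inf u$.

**The models.** Fix $L\ge1$ and $0<c_0\le1/8$. The model $\mathcal M$ consists of the laws such that

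- $p$, $g$, $\mu$ and $Q(0,\cdot)$ have $\|\cdot\|_s$-norm at most $L$;
- $pg\ge c_0$ and $E_P[A^2]\ge c_0$.

The submodel $\mathcal M_0$ imposes $p\equiv1$ and $g\equiv1/2$. For either model $\mathcal M'$, let
$$\mathcal R(\mathcal M')=\inf\ \sup_{P\in\mathcal M'}E_P\big(\hat\psi-\Psi(P)\big)^2,$$
where the infimum is over all $(n,N,\nu)$-procedures. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $d,s,L,c_0$ and the basis.

## 3 Optimizing the summaries and the sampling design

Section 3.1 treats the case of a single summary map. Section 3.2 states the main result, and Section 3.3 discusses it.

### 3.1 One map for all observations

**Proposition 1.** *Suppose that $v_1=\dots=v_N$ is a nonrandom map. Then, whatever the reading rule and the estimator,*
$$\sup_{P\in\mathcal M_0}E_P\big(\hat\psi-\Psi(P)\big)^2\gtrsim\min\{\nu^{-2\sigma},\ \nu^{-\sigma}/n\}.$$

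With a fixed finite summary, the order $1/n$ therefore cannot be improved, however large $N$ is.

### 3.2 One map for each observation

Set
$$\tilde n=n+\sqrt{n\nu}.$$
With the convention that negative powers of $0$ are infinite, define for $\sigma<1$
$$R_0=N^{-1}+N^{-\frac{4\sigma}{1+2\sigma}},$$
$$R_1=\min\Big\{(N\nu)^{-\frac{2\sigma}{1+\sigma}},\ n^{\sigma-1}(N\nu)^{-\sigma}\Big\},\qquad
R_2=\min\Big\{(N^2\nu)^{-\frac{\sigma}{1+\sigma}},\ (N\tilde n)^{-\frac{2\sigma}{1+2\sigma}}\Big\}.$$
Finally, let
$$R=\begin{cases}N^{-1}&\text{if }\sigma>1,\\[2pt] N^{-1}\big(1+\nu^{-1}\log^2\frac N{n+1}\big)&\text{if }\sigma=1,\\[2pt] R_0+R_1+R_2&\text{if }\sigma<1.\end{cases}$$

**Proposition 2.** *For every $s>0$, uniformly in $N\ge1$, $0\le n\le N$ and $\nu\ge2$,*
$$\mathcal R(\mathcal M_0)\asymp R\qquad\text{and}\qquad R\lesssim\mathcal R(\mathcal M)\lesssim R+N^{-2\sigma}.$$
*In particular, $\mathcal R(\mathcal M)\asymp R$ if $s\ge d/4$.*

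### 3.3 Comments

**The three terms.** The term $R_0$ is the full-data rate. The term $R_1$ arises because the summaries are chosen before the influence function is known. The term $R_2$ measures the difficulty of finding observations with nearly equal contexts.

**Bounded $\nu$.** Let $\sigma<1$. Both minima switch at $n\asymp N^{\sigma/(1+\sigma)}$, and below this value reading does not improve the rate. Above it, $R_1$ dominates if $\sigma\ge1/2$ and $R_2$ dominates otherwise. This gives the table of Section 1.

**More strata than observations read.** The term $\sqrt{n\nu}$ can govern the risk. For instance, if $\sigma<1/2$, $\nu=N$ and $n\ge N^{3\sigma/(1+\sigma)}$, then $\mathcal R(\mathcal M_0)\asymp(nN^3)^{-\sigma/(1+2\sigma)}$. At the decisive scale, our design then reads only the observations that share their stratum with another one.

**Confidence intervals.** Each lower bound comes from two priors, with $\Psi$ constant under each, whose transcripts are within total variation distance $1/2$. An interval with coverage at least $0.8$ on $\mathcal M_0$ must then contain both values with probability at least $0.1$ under some law. On that event its length is $\gtrsim\sqrt R$. Conversely, Chebyshev's inequality turns the upper bounds into intervals.

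**Scope.** The lower bounds extend to every model containing $\mathcal M_0$. They do not cover maps $v_i$ that depend on earlier summaries. The upper bounds use the value of $s$. For $s<d/4$, we do not know whether the term $N^{-2\sigma}$ can be removed in $\mathcal M$.

## 4 Two tools

Section 4.1 bounds the information gained by adaptive reading. Section 4.2 gives a procedure for a single scale.

### 4.1 What reading can reveal

Write $O_{-i}$ for all the observations but the $i$th, and $\mathrm{KL}$ for the Kullback–Leibler divergence.

**Proposition 3.** *Let $\mathbb Q$ be a product law for $(O_1,\dots,O_N)$. Let $\mathbb P$ be any law whose density with respect to $\mathbb Q$ is bounded away from $0$ and $\infty$. Fix the seed, let $S$ be the set of indices read, and put*
$$\Delta_i=\mathrm{KL}\big(\mathbb P(O_i\in\cdot\mid O_{-i},V_i)\ \big\|\ \mathbb Q(O_i\in\cdot\mid V_i)\big).$$
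*Then*
$$\mathrm{KL}(\mathbb P_{\rm transcript}\|\mathbb Q_{\rm transcript})\le \mathrm{KL}(\mathbb P_{\rm summaries}\|\mathbb Q_{\rm summaries})+E_{\mathbb P}\sum_{i\in S}\Delta_i.\tag{2}$$

The variables $\Delta_i$ do not depend on the reading rule. It thus suffices to control the sum of the $n$ largest of them.

### 4.2 Estimation at one scale

Fix $J\ge2$, $C_0\ge1$ and $0<\theta\le1$. Let $D_1,\dots,D_k$ be disjoint subsets of $[0,1]^d$. For $b\le J$ and $j\le k$, let $z_{bj}$ be a known function of $O$ that is bounded by $C_0k$ and vanishes when $W\notin D_j$. Put $x_{bj}=E_P[z_{bj}(O)]$.

Let $F_j$ be a polynomial in $J-1$ variables, affine in each, with no constant term and with coefficients bounded by $C_0$. Assume that, for all $j$,
$$P(W\in D_j)\le C_0/k,\qquad |x_{1j}|\le C_0\sqrt\theta,\qquad |F_j(x_{2j},\dots,x_{Jj})|\le C_0\sqrt\theta.$$
We wish to estimate
$$B=\frac1k\sum_{j=1}^k x_{1j}\,F_j(x_{2j},\dots,x_{Jj}).\tag{3}$$

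**Proposition 4.** *Let $N>0$ and $0\le n\le N$ be real numbers, and put $m_k=\min\{N,\ N\nu/k+\tilde n\}$. There is a procedure with $\nu$-valued summaries that uses at most $N$ observations, reads at most $n$, and satisfies*
$$E(\hat B-B)^2\lesssim\min\Big\{\theta^2,\ \Big(1+\frac kN\Big)^{J-2}\ \frac{\theta+k/N}{m_k}\Big\}.\tag{4}$$
*The constant depends only on $J$ and $C_0$. The summary maps and the reading rule do not depend on the $F_j$. If $n=0$ and $N\ge J$, the second bound in (4) is achieved by an unbiased estimator.*

## 5 Proofs

### 5.1 Proof of Proposition 3

Let $H_t$ consist of the summaries and of what has been read before step $t$. Let $I_t$ be the index read at that step, if any. We may assume that no index is read twice.

Knowing $(O_{-i},V_i)$, one can run the procedure until it asks for $O_i$. Hence the event $\{I_t=i\}$ is a function of $(O_{-i},V_i)$, and so is $H_t$ on that event.

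On $\{I_t=i\}$, the law of $O_i$ given $H_t$ under $\mathbb Q$ is therefore $\mathbb Q(O_i\in\cdot\mid V_i)$. Under $\mathbb P$, it is the conditional expectation given $H_t$ of $\mathbb P(O_i\in\cdot\mid O_{-i},V_i)$. By convexity, the divergence between these two laws is at most $E_{\mathbb P}[\Delta_i\mid H_t]$. Summing over $t$ by the chain rule gives (2). ∎

### 5.2 Proof of the lower bound in Proposition 2

**A family of laws.** Let $u$ satisfy $\|u\|_s\le1$ and $\|u\|_\infty\le1/2$. Draw $W$ uniformly, then a sign $\varepsilon$ with $E[\varepsilon\mid W]=u(W)$. According to an independent fair coin, set
$$(A,Y)=\big(0,\tfrac{1+\varepsilon}2\big)\qquad\text{or}\qquad(A,Y)=\big(\tfrac{3+\varepsilon}4,0\big).$$
Call this law $P_u$, so that $P_0$ corresponds to $u=0$. The sign $\varepsilon$ is a function of $O$, and $dP_u/dP_0=1+\varepsilon u(W)$. Since $\mu=(3+u)/8$ and $Q(0,\cdot)=(1+u)/2$, we have $P_u\in\mathcal M_0$ and
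$$\Psi(P_u)=-\frac{3+4\int u+\int u^2}{5+3\int u}.\tag{5}$$

We use Le Cam's method. Suppose that $\Psi$ is constant under each of two priors, and that the two values differ by $\Gamma$. If the divergence between the transcripts is at most $1/2$ for every seed, then their total variation distance is at most $1/2$ and the maximal risk is at least $\Gamma^2/16$. Below, the seed is fixed and $c>0$ is a small enough constant.

Comparing $u\equiv0$ with $u\equiv c/\sqrt N$ gives the bound $1/N$, even with all the data. This settles the case $\sigma>1$.

**Two elementary bounds.** Suppose that $dP'/dP=1+h$ with $|h|\le1/2$. Bounding the divergence by the chi-square distance gives, for any summary $V$,
$$\mathrm{KL}\big(P'(\cdot\mid V)\,\|\,P(\cdot\mid V)\big)\le\frac{\mathrm{Var}_P(h\mid V)}{(1+E_P[h\mid V])^2}\le4E_P[h^2\mid V].\tag{6}$$

For distinct wavelets $\phi_j$, the functions $\varepsilon\phi_j(W)$ are orthonormal in $L^2(P_0)$. Bessel's inequality, applied to each indicator $\mathbf 1\{V=v\}$, yields
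$$\sum_jE_{P_0}\Big[E_{P_0}[\varepsilon\phi_j\mid V]^2\Big]=\sum_v\frac{\sum_jE_{P_0}[\varepsilon\phi_j\mathbf 1\{V=v\}]^2}{P_0(V=v)}\le\nu.\tag{7}$$
This is the usual trace bound of communication-constrained inference.

**The term $R_1$ and the logarithm.** Let $\sigma\le1$. Let $k$ be the largest element of $\mathcal K$ that is at most $\min\{(N\nu)^{1/(1+\sigma)},N\nu/n\}$. Choose one packet of wavelets of each size up to $k$, and let $(\phi_j)$ list their elements. For independent uniform signs $\xi_j$, put
$$u_\xi=\sum_j\xi_j\alpha_j\phi_j,\qquad u'_\xi=\sum_j\xi_j(\alpha_j+\delta)\phi_j,$$
where $\alpha_j=c\,k(\phi_j)^{-(1+\sigma)/2}$ and $\delta=c/\sqrt{N\nu}$. Then $\delta\le\alpha_j$. For small $c$, both functions have $\|\cdot\|_s$-norm at most $1$ and are bounded by $1/8$. By W1, $\|u'_\xi-u_\xi\|_\infty^2\lesssim\delta^2k$.

Fix $\xi$ and apply (2) to $\mathbb P=P_{u'_\xi}^{\otimes N}$ and $\mathbb Q=P_{u_\xi}^{\otimes N}$. By (6), $\Delta_i\lesssim\delta^2k$. The divergence between the two laws of $V_i$ is at most their chi-square distance, which is at most
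$$2E_{P_0}\Big[E_{P_0}[\varepsilon(u'_\xi-u_\xi)\mid V_i]^2\Big].$$
By (7), the average of this quantity over $\xi$ is at most $2\delta^2\nu$. By joint convexity, the divergence between the two mixtures of transcripts is $\lesssim\delta^2(N\nu+nk)\le2c^2$.

By (5), $\Psi$ is constant under each prior, and
$$\Gamma\ge\frac25\,\delta\sum_j\alpha_j\asymp\frac1{\sqrt{N\nu}}\sum_{k'\in\mathcal K,\ k'\le k}(k')^{(1-\sigma)/2}.$$
If $\sigma<1$, then $\Gamma^2\gtrsim k^{1-\sigma}/(N\nu)\asymp R_1$. If $\sigma=1$, then $k\gtrsim\sqrt{N/(n+1)}$, so $\Gamma^2\gtrsim(N\nu)^{-1}\log^2(N/(n+1))$. This settles the case $\sigma=1$.

**The term $R_2$.** Take one packet of wavelets $\phi_1,\dots,\phi_k$, with supports $D_1,\dots,D_k$. Set
$$u_\xi=\alpha\sum_j\xi_j\phi_j,\qquad\alpha=c\,k^{-(1+\sigma)/2},\qquad a=\alpha\max_j\|\phi_j\|_\infty,\qquad\lambda=N/k.\tag{8}$$
By W1, $k\alpha^2\le a^2\lesssim c^2k^{-\sigma}$, and we may assume that $a\le1/4$. Let $\mathbb Q=P_0^{\otimes N}$, and let $\mathbb P$ be the average of $P_{u_\xi}^{\otimes N}$ over uniform signs. We claim that, if $a^4\lambda^2\nu\le1/2$, then
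$$\mathrm{KL}(\mathbb P_{\rm transcript}\|\mathbb Q_{\rm transcript})\lesssim a^4(\lambda^2\nu+\lambda\tilde n).\tag{9}$$

*Step 1: the summaries.* This step follows Acharya, Canonne and Tyagi (2020). Let $\Sigma_i$ be the second moment matrix under $P_0$ of the centered vector $(E_{P_0}[\varepsilon\phi_j\mid V_i])_j$. Then $0\preceq\Sigma_i\preceq I$, and $\operatorname{tr}\Sigma_i\le\nu$ by (7). Hence $\Sigma=\alpha^2\sum_i\Sigma_i$ satisfies
$$\operatorname{tr}\Sigma^2\le\alpha^4N^2\nu\le a^4\lambda^2\nu\le1/2.$$
With $\xi'$ an independent copy of $\xi$, the chi-square distance between the laws of the summaries satisfies
$$1+\chi^2=E\prod_i\big(1+\alpha^2\xi^\top\Sigma_i\xi'\big)\le Ee^{\xi^\top\Sigma\xi'}\le\det(I-\Sigma^2)^{-1/2}\le e^{\operatorname{tr}\Sigma^2}.$$
The middle inequality replaces $\xi$, then $\xi'$, by standard Gaussian vectors, using $\cosh x\le e^{x^2/2}$. The first term of (2) is thus at most $a^4\lambda^2\nu$.

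*Step 2: the value of reading one observation.* Define
$$b_{ij}=E_{\mathbb P}[\xi_j\mid O_{-i}],\qquad q_{ij}=P_0(W_i\in D_j\mid V_i).$$
Under $\mathbb P$ and given $O_{-i}$, the observation $O_i$ has density $1+\varepsilon\alpha\sum_jb_{ij}\phi_j$ with respect to $P_0$. By (6),
$$\Delta_i\le4a^2\sum_jq_{ij}b_{ij}^2.\tag{10}$$
Moreover $\sum_jq_{ij}\le1$, and hence
$$E_{P_0}\sum_jq_{ij}^2\le E_{P_0}\max_jq_{ij}=\sum_v\max_jP_0(W_i\in D_j,\,V_i=v)\le\nu/k.\tag{11}$$

*Step 3: the posterior means.* Since the supports are disjoint,
$$b_{ij}=\tanh\Big(\sum_{l\ne i}\operatorname{artanh}\big(\alpha\varepsilon_l\phi_j(W_l)\big)\Big).$$
Given $\xi$, the summands are independent and bounded by $2a$. Each is nonzero with probability at most $1/k$ and has a mean of size at most $2a^2/k$. If $a^2\lambda\le1$, expanding the moments of the sum gives
$$Eb_{ij}^2\lesssim a^2\lambda,\qquad Eb_{ij}^4\lesssim a^4(\lambda+\lambda^2).\tag{12}$$
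If $a^2\lambda>1$, then (12) holds because $|b_{ij}|\le1$.

Let $N_j$ count the indices $l\ne i$ with $W_l\in D_j$. These counts are independent of $\xi$. Given the counts, the variables $b_{i1},\dots,b_{ik}$ are independent. The conditional mean of $b_{ij}^2$ is a nondecreasing function of $N_j$ alone, because posterior means form a martingale as observations accumulate. For $j'\neq j$, the binomial law of $N_{j'}$ given $N_j$ is stochastically decreasing in $N_j$. Therefore
$$\mathrm{Cov}_{\mathbb P}(b_{ij}^2,b_{ij'}^2)\le0\qquad(j\ne j').\tag{13}$$

*Step 4: selecting $n$ observations.* Put $Z_i=\sum_jq_{ij}(b_{ij}^2-Eb_{ij}^2)$. The law $\mathbb P$ has density at most $2$ with respect to the product of $P_0$ and the $\mathbb P$-law of $O_{-i}$. Under this product, $(q_{ij})_j$ is independent of $(b_{ij})_j$. By (11)–(13),
$$E_{\mathbb P}Z_i^2\lesssim\frac\nu k\,a^4(\lambda+\lambda^2).$$
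Whatever the reading rule, $\sum_{i\in S}Z_i\le(n\sum_{i\le N}Z_i^2)^{1/2}$. Combining this with (10) and (12),
$$E_{\mathbb P}\sum_{i\in S}\Delta_i\lesssim a^4\Big(n\lambda+\sqrt{n\nu\lambda(\lambda+\lambda^2)}\Big)\lesssim a^4\big(n\lambda+\lambda\sqrt{n\nu}+\lambda^2\nu\big).$$
The last inequality uses $\sqrt{n\nu\lambda^3}\le n\lambda+\lambda^2\nu$. This proves (9).

*Conclusion.* Choose the smallest $k\in\mathcal K$ that is at least
$$\max\big\{(N^2\nu)^{1/(2+2\sigma)},\ (N\tilde n)^{1/(1+2\sigma)}\big\}.$$
The right-hand side of (9) is then $\lesssim c^4$. By (5), $\Gamma=c^2k^{-\sigma}/5$, so $\Gamma^2\asymp R_2$.

**The term $R_0$.** Any procedure can be simulated by an $(N,N,2)$-procedure. For these values, $R_2\asymp N^{-4\sigma/(1+2\sigma)}$. Together with the bound $1/N$, this gives $R_0$. ∎

### 5.3 Proof of Proposition 1

Use (8) with $2\nu\le k\lesssim\nu$, and let $\xi$ range over $[-1,1]^k$. The $\nu$ linear equations $E_{P_0}[\varepsilon u_\xi\mathbf 1\{V=v\}]=0$ define a nonempty polytope in this cube. A vertex $\xi$ of the polytope has at least $k-\nu\ge k/2$ coordinates equal to $\pm1$. Hence $u=u_\xi$ satisfies $\int u^2\ge c^2k^{-\sigma}/2$.

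Compare $P_u$ with $P_{(1-t)u}$, where $t^2=\min\{1,k^\sigma/n\}$. The summaries have the same law under both. By (2) and (6), the divergence between the transcripts is $\lesssim nt^2a^2\lesssim c^2$. By (5), $\Gamma\gtrsim tk^{-\sigma}$, and Le Cam's method concludes. ∎

### 5.4 Proof of Proposition 4

Since $|B|\lesssim\theta$, the estimator $0$ achieves the first bound in (4). It also suffices if $N<J$, for the second bound is then $\gtrsim1$. Assume that $N\ge J$, and write $\lambda=N/k$ and $m=m_k$.

**Unbiased one-bit coding.** We use the classical device of dithering. If $|z|\le\beta$ and $U$ is uniform on $[-\beta,\beta]$, then
$$2\beta\,\mathrm{sign}(U)\,\mathbf 1\{U\text{ lies strictly between }0\text{ and }z\}\tag{14}$$
has mean $z$ and vanishes when $z=0$. When $U$ is part of the seed, one bit determines (14).

**An ideal estimator.** Let
$$M=\min\{\lfloor N/J\rfloor,\lceil k/\theta\rceil\},\qquad G=\lfloor N/(JM)\rfloor.$$
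Then $GM\asymp N$ and $k/M\asymp\theta+k/N$. Form $G$ groups, each made of $J$ blocks of $M$ observations. Give each group an independent, uniformly random list $\Lambda\subset\{1,\dots,k\}$ of size $r$, to be chosen below.

For $i$ in block $b$ of a group, let $X_{ij}$ be (14) with $z=z_{bj}(O_i)$, $\beta=C_0k$ and an independent $U_i$. At most one $X_{ij}$ is nonzero for each $i$, and $EX_{ij}^2\lesssim k$. The vector $(\hat x_{bj})_j$ of block averages is thus unbiased, with covariance matrix $\preceq C(k/M)I$.

Let $\hat B$ be the average over the groups of
$$\frac1r\sum_{j\in\Lambda}\hat x_{1j}\,F_j(\hat x_{2j},\dots,\hat x_{Jj}).$$
It is unbiased, because the blocks are independent and each summand is affine in each variable.

With $e_{bj}=\hat x_{bj}-x_{bj}$, expand the $j$th summand as $\sum_{I\subset\{1,\dots,J\}}c_{jI}\prod_{b\in I}e_{bj}$. The coefficient $c_{jI}$ is $O(\theta)$ if $I=\emptyset$, $O(\sqrt\theta)$ if $|I|=1$, and $O(1)$ otherwise. Given the list, terms with different $I$ are orthogonal.

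The second moment matrix of $(\prod_{b\in I}e_{bj})_j$ is an entrywise product of covariance matrices. By Schur's product theorem it is $\preceq(Ck/M)^{|I|}I$. The randomness of the list adds a variance $O(\theta^2/r)$ per group. Hence
$$\mathrm{Var}\,\hat B\lesssim\frac1{Gr}\Big(\theta^2+\theta\frac kM+\Big(\frac kM\Big)^2\Big(1+\frac kM\Big)^{J-2}\Big)\lesssim\Big(1+\frac kN\Big)^{J-2}\,\frac{\theta+k/N}{\lambda r}.$$
It remains to compute $\hat B$ within the budget, for some $r$ with $\lambda r\gtrsim m$. There are three cases.

**(a) $m\le16C_0\lambda\nu$: read nothing.** Take $r=\min\{k,\nu-1\}$. The summary gives the position in the list of the index $j$ with $X_{ij}\ne0$, or a blank if the list has no such index. This determines $\hat B$. The case $n=0$ falls here, which proves the last assertion of the proposition.

**(b) $16C_0\lambda\nu<m\le4n$: read the flagged observations.** Take $r=\lfloor n/(2C_0\lambda)\rfloor$, which lies between $1$ and $k$. The summary flags whether $W_i\in\bigcup_{j\in\Lambda}D_j$.

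Given the lists, the number of flags has mean and variance at most $n/2$. It therefore exceeds $n$ with probability at most $2/n$. In that event, return $0$. Otherwise, read the flagged observations and return $\hat B$. The additional risk is $\lesssim\theta^2/n\lesssim\theta/m$.

**(c) $m>\max\{16C_0\lambda\nu,4n\}$: read only collisions.** From $m\le\lambda\nu+n+\sqrt{n\nu}$ we get $m^2<4n\nu$. It follows that $\lambda m<n/(4C_0)$ and $\lambda<1$, so $G=1$. If $n<1$, the second bound in (4) exceeds $1$ and the estimator $0$ suffices. Otherwise, put
$$\nu'=\Big\lceil\frac{m^2}{8n}\Big\rceil,\qquad t=\Big\lfloor\frac n{C_0\lambda m}\Big\rfloor,\qquad r=\nu't.$$
Then $t\ge1$ and $\nu'\le\min\{\nu-1,\ m^2/(4n)\}$. Consequently $r\le k$ and $\lambda r\asymp m$.

Cut the list into $\nu'$ parts of size $t$. Each part defines a stratum, the union of its sets $D_j$, whose probability is at most $n/(Nm)$. The summary gives the stratum of $W_i$, or a blank if there is none.

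Given the strata, the number of pairs of observations sharing a stratum has mean at most $\nu'(n/m)^2/2\le n/8$. Its variance is at most $n/8+\nu'(n/m)^3\le n$. It thus exceeds $n/2$ with probability $O(1/n)$. In that event, return $0$, at an additional risk $\lesssim1/n\le1/(\lambda m)$.

Otherwise, read the members of all these pairs, at most $n$ observations in total. This determines $\hat B$. Indeed, $F_j(0)=0$, so the $j$th summand vanishes unless $D_j$ contains at least two contexts, in which case all of them have been read. ∎

### 5.5 Proof of the upper bounds in Proposition 2

We may assume that $N$ is large. Using (14) on a fixed fraction of the observations, we estimate $E_P[AY]$ and $E_P[A^2]$ with risk $O(1/N)$. After each estimate is clipped to its known range, (1) is a Lipschitz function of the three estimates. It thus suffices to estimate
$$T=\int\frac{f_1f_2}{f_3},\qquad f_1=p\mu,\quad f_2=pg\,Q(0,\cdot),\quad f_3=pg.$$
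By W2, $\|f_a\|_s\lesssim1$. Moreover, $\langle f_a,\phi\rangle$ is the mean of $\phi(W)$ multiplied by $A$, $Y\mathbf 1\{A=0\}$ or $\mathbf 1\{A=0\}$, for $a=1,2,3$ respectively.

**Decomposition in $\mathcal M_0$.** Here $T=2\sum_\phi\langle f_1,\phi\rangle\langle f_2,\phi\rangle$. Each packet $(\phi_j)$ of size $k$ contributes a term of the form (3), with $J=2$, $\theta=k^{-\sigma}$ and $x_{bj}=\sqrt k\langle f_b,\phi_j\rangle$.

**Decomposition in $\mathcal M$.** We expand around a pilot estimator, as Birgé and Massart (1995) and Kerkyacharian and Picard (1996) do with full data.

Use another fixed fraction of the observations to estimate the coefficients of $f_3$ in the packets of size at most $N^{1/4}$. Each coefficient receives $\gtrsim N^{3/4}$ bits of the form (14). By Hoeffding's inequality and W1, the resulting function has uniform error $O(N^{-1/8}\sqrt{\log N}+N^{-\sigma/8})$ with probability at least $1-1/N$.

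Put $\gamma=\min\{1/9,\sigma/8\}$. Let $\hat f$ be the nearest point to this function in a finite $N^{-\gamma}$-net of $\{pg:P\in\mathcal M\}$ for the supremum norm. Then $\hat f\ge c_0$ and $\|\hat f\|_s\lesssim1$ always. With probability at least $1-1/N$, we also have $\|\hat f-f_3\|_\infty\lesssim N^{-\gamma}$.

Fix an integer $\kappa\ge1/(2\gamma)$ and write
$$\frac1{f_3}=\sum_{e=0}^{\kappa-1}\frac{(\hat f-f_3)^e}{\hat f^{\,e+1}}+\frac{(\hat f-f_3)^\kappa}{\hat f^{\,\kappa}f_3}.$$
Neglecting the last term costs $O(1/N)$ in risk. We are left with a fixed number of integrals $\int\omega\,h_1\cdots h_q$, where $2\le q\le\kappa+1$ and each $h_b$ is one of $f_1,f_2,f_3$. The function $\omega$ is determined by the pilot, and $\|\omega\|_s\lesssim1$ by W2. From now on we condition on the pilot.

Let $\Pi_\ell$ be the projection on the scaling functions of resolution $\ell$. Put $\Pi_{\ell_0-1}=0$, and assign resolution $\ell_0-1$ to the initial scaling functions. By telescoping,
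$$\int\omega\,h_1\cdots h_q=\sum_{\ell\ge\ell_0-1}\ \sum_{a=1}^q\ \sum_{\phi\text{ of resolution }\ell}\langle h_a,\phi\rangle\Big\langle\phi,\ \omega\prod_{b<a}\Pi_{\ell+1}h_b\prod_{b>a}\Pi_\ell h_b\Big\rangle.$$
For each $a$, each packet $(\phi_j)$ of size $k$ contributes a term of the form (3), with $\theta=k^{-\sigma}$:

- Take $x_{1j}=\sqrt k\langle h_a,\phi_j\rangle$, and let $D_j$ be the enlarged support in W1.
- The other variables are $\sqrt k$ times the scaling coefficients of the remaining factors that affect the support of $\phi_j$. Each factor has its own variables. We pad with zeros so that all terms share the same $J$.
- Let $F_j$ be $\sqrt k$ times the second inner product. It is affine in each variable and has no constant term. Its coefficients are bounded because $\sqrt k\,\|\phi_j\|_1\le1$.
- The true value of $F_j$ is $O(k^{-\sigma/2})$ by W2, since the projections do not increase $\|\cdot\|_s$.

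The pilot enters only through the $F_j$, so the summary maps do not depend on it. We discard the terms with $k>N$, at a cost of $O(N^{-2\sigma})$ in risk.

**Sharing the budget.** In both models, a bounded number of terms (3) remains for each $k\in\mathcal K$, and either $J=2$ or $k\le N$. Set
$$\rho_k=\min\Big\{k^{-2\sigma},\ \frac{k^{-\sigma}+k/N}{m_k}\Big\}.$$
Give a term a share $w\le1$ of the budget, that is, at most $wN$ observations of its own and $wn$ readings. By (4), its risk is $\lesssim w^{-J}\rho_k$.

Let $\eta=1/(J+2)$, and choose the shares proportional to $\rho_k^\eta$, with a small constant sum. Minkowski's inequality bounds the total risk by a constant times
$$\Big(\sum_k\rho_k^\eta\Big)^{1/\eta}.\tag{15}$$
To evaluate (15), suppose that an increasing and a decreasing power function of $k$ cross at height $H$. Then the $\eta$th powers of their minimum sum to $O(H^\eta)$ over $\mathcal K$.

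*The case $\sigma>1$.* Since $m_k\ge N/k$,
$$\rho_k\le k^{1-\sigma}/N+\min\{k^{-2\sigma},k^2/N^2\}.$$
Hence (15) is $\lesssim N^{-1}+N^{-2\sigma/(1+\sigma)}\lesssim N^{-1}$.

*The case $\sigma<1$.* Since $1/m_k\le1/N+1/(N\nu/k+\tilde n)$,
$$\rho_k\le\frac{k^{-\sigma}}N+\min\Big\{k^{-2\sigma},\frac k{N^2}\Big\}+\min\Big\{k^{-2\sigma},\frac{k^{1-\sigma}}{N\nu},\frac{k^{-\sigma}}n\Big\}+\min\Big\{k^{-2\sigma},\frac{k^2}{N^2\nu},\frac k{N\tilde n}\Big\}.$$
The first two terms contribute $O(R_0)$ to (15), the third $O(R_1)$ and the fourth $O(R_2)$.

*The case $\sigma=1$.* Discard the terms with $k>\sqrt N$, at a cost of $O(1/N)$. Let $K=N/(n+1)$. If $K<k\le\sqrt N$, then $n\ge1$ and $\rho_k\le2/(kn)\le4K/(kN)$. By (15), these terms cost $O(1/N)$ together.

There remain $\tau\lesssim1+|\log K|$ terms, those with $k\le\min\{K,\sqrt N\}$. Estimate them without reading and without bias, using shares
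$$w\asymp\tau^{-1}+k^{-1/2}+(k^2/N)^{1/4}$$
normalized to have a small constant sum. Since $w\gtrsim1/\log N$, we have $wN\ge J$ and $k\lesssim wN$. The estimators are independent, so their variances add. By Proposition 4, the total is at most a constant times
$$\sum\Big(\frac1{wN\nu}+\frac1{wNk}+\frac{k^2}{w^2N^2}\Big)\lesssim\frac{\tau^2}{N\nu}+\frac1N\asymp R.$$
This proves the upper bounds. ∎
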